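\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, enumerate}
\def\SSI{{\rm \bf SSI}}
\def\Leg{{\rm Legco}}

\begin{document}
\begin{center}
{\large\bf The Dimensions of Multicameral Voting Systems\\ of the Hong Kong Type}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the Legislative Council of Hong Kong (Legco), a government bill needs an overall majority, while a member's bill needs a majority in each of two groups. Cheung and Ng showed that this system has dimension three when the groups have the same size $n\ge5$. We determine the dimension for any number $k\ge2$ of non-unanimous groups, with any sizes and quotas, provided that the overall quota is at most the sum of the group quotas. It is $k+1$, apart from two explicit families where it is $k$. We prove that allowing unions as well as intersections of weighted games never lowers this number. For simple majorities, we also determine exactly when the system is not even a monotone function of $k$ nonnegative weighted sums. For two groups of size $n\ge3$, this happens precisely when $n\ge7$. We then find the $C$-dimension and, under a mild condition, the codimension. Finally, we prove the two conjectures of Cheung and Ng on the Shapley-Shubik index of the government in their original model.
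\end{abstract}

\section{Introduction}

The Legislative Council of Hong Kong (Legco) counts its votes in two ways. It sits as one chamber for a government bill, and it splits into two groups, each of which must give its consent, for a member's bill. Cheung and Ng (2014) turned this procedure into a simple game by adding a virtual player who supports exactly the government's bills. For two groups of $n$ members, their main theorem says that the dimension is $1$ for $n\le2$, is $2$ for $n=3,4$, and is $3$ for $n\ge5$. So for $n\ge5$, Legco is an intersection of three weighted games but not of two.

Few real voting systems are known to have dimension above two. Freixas (2004) found that the European Union Council under the Nice rules has dimension $3$. For the Lisbon rules with the 2014 populations, Kurz and Napel (2016) and Kober and Weltge (2021) gave the lower bounds $7$ and $8$, and Ley, Merkert and Strautz (2026) showed that $8$ is exact. Yet Kurz and Napel also showed that the Lisbon rules have Boolean dimension $3$: three weighted games are enough once unions are allowed. A lower bound on the dimension therefore does not exclude a much shorter description of another kind. Exact dimensions are also known for some infinite families, such as complete games with minimum (Freixas and Puente (2008)) and ordinary multicameral systems, which have no government player (Kurz and Samaniego (2025)).

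In this article we strengthen the theorem of Cheung and Ng in two ways. First, we allow any number $k$ of groups, with any sizes and quotas, as long as a government bill is no harder to pass than a member's bill. Unequal sizes are needed for Hong Kong itself. Since Annex II of the Basic Law was amended in 2021, one group consists of the $40$ members returned by the Election Committee and the other of the remaining $50$ members.

Second, we exclude far more descriptions than intersections. Theorem 1 gives the dimension for all these parameters and shows that the Boolean dimension is always the same. Theorem 2, for simple majorities, allows any monotone function of several weighted sums, and finds the exact group size at which $k+1$ sums become necessary. Both conclusions are stronger than the earlier one already for two equal groups.

Our lower bounds need a different method. Cheung and Ng average the weights within each group. Averaging keeps winning coalitions winning, but in general it need not keep losing coalitions losing, because permuted copies of a losing coalition may be rejected by different games. We never assume that the members of a group have equal weights.

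Section 2 contains the definitions and section 3 the results on dimensions. In section 4 we prove the two conjectures of Cheung and Ng on the power of the government. Section 5 applies the results to the present Legco.

\section{Dimensions of a simple game}

\noindent
{\bf Definition 1.} A {\it simple game} on a finite set $N$ is a nondecreasing function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is {\it winning}, or {\it accepted}, if $v(S)=1$. Otherwise it is {\it losing}, or {\it rejected}. A {\it tally} is a function $w(S)=\sum_{j\in S}w(j)$ with all $w(j)\ge0$. A game is {\it weighted} if it accepts exactly the $S$ with $w(S)\ge\theta$, for some tally $w$ and threshold $\theta$.

\medskip
We identify a game with its family of winning coalitions. The {\it dimension} of $v$ is the least number of weighted games with intersection $v$, and the {\it codimension} is the least number with union $v$ (see Taylor and Zwicker (1999) and Freixas and Marciniak (2009)). The {\it Boolean dimension} is the least number of weighted games from which $v$ can be formed by unions and intersections (see Faliszewski et al. (2009) and Kurz and Napel (2016)). We count a game only once even if it is used repeatedly, which makes our lower bounds stronger.

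A game is {\it complete} if its players can be ranked so that a winning coalition stays winning when a member is replaced by an outsider of equal or higher rank. Weighted games are complete. Complete games are {\it swap robust}: if $S$ and $S'$ win and a member of $S\setminus S'$ is exchanged with a member of $S'\setminus S$, then at least one of the new coalitions wins. The {\it $C$-dimension} of $v$ is the least number of complete games with intersection $v$.

Games with several weight vectors and a general winning condition were considered by Bhattacherjee et al. (2022). We shall count the weight vectors that are needed when the condition is monotone.

\medskip\noindent
{\bf Definition 2.} Tallies $w^1,\ldots,w^m$ {\it represent} $v$ if $v(S)=F(w^1(S),\ldots,w^m(S))$ for some $F:\mathbb R^m\to\{0,1\}$ which is nondecreasing in each variable. The least such $m$ is the {\it tally dimension} of $v$.

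\medskip
Here each tally may be compared with any number of thresholds. The definition also covers any procedure of $m$ successive weighted votes in which the outcomes of earlier votes may carry nonnegative weight in later ones. Clearly
\begin{equation}\label{chain}
\text{tally dimension}\ \le\ \text{Boolean dimension}\ \le\ \text{dimension}.
\end{equation}
Given tallies $w^1,\ldots,w^m$, we say that $S'$ {\it dominates} $S$ if $w^h(S')\ge w^h(S)$ for every $h$.

\medskip\noindent
{\bf Lemma 1.} {\it
\begin{enumerate}[(a)]
\item A family of tallies represents $v$ if and only if no losing coalition dominates a winning coalition.
\item Let $v$ be formed from some weighted games by unions and intersections. If $W$ wins and $L$ loses in $v$, then one of these games accepts $W$ and rejects $L$.
\end{enumerate}}

\noindent
{\bf Proof.} Part (b) and the necessity in (a) follow from monotonicity. For the sufficiency, put $F(u)=1$ when some winning $W$ has $w^h(W)\le u_h$ for all $h$, and $F(u)=0$ otherwise. $\hfill\blacksquare$

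\section{Generalized Legco Systems}

Let the set $M$ of legislators be a disjoint union of groups $N_0,N_1,\ldots,N_k$ with $|N_i|=n_i$. For $1\le i\le k$, the group $N_i$ has an integer quota $1\le q_i<n_i$. Any groups that decide unanimously are merged into $N_0$, which may be empty, and we put $q_0=n_0$. Government bills have an integer quota $q$. We write
$$Q=q_0+\cdots+q_k,\qquad \delta=Q-q,\qquad r_i=n_i-q_i,$$
and we assume throughout that $1\le q\le Q$. As in Cheung and Ng (2014), there are no abstentions, and a virtual player $g$ stands for the government.

For a coalition $S$, put $x_i=|S\cap N_i|$ and $x=|S\cap M|$. Put $\gamma=1$ if $g\in S$ and $\gamma=0$ otherwise.

\medskip\noindent
{\bf Definition 3.} The {\it generalized Legco} with these parameters is the game on $M\cup\{g\}$ in which $S$ wins if and only if
\begin{enumerate}[(a)]
\item $g\in S$ and $x\ge q$; or
\item $g\notin S$ and $x_i\ge q_i$ for $0\le i\le k$.
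\end{enumerate}

The assumption $q\le Q$ is exactly what makes this game monotone. We call $W\subseteq M$ {\it tight} if $|W\cap N_i|=q_i$ for all $i$.

We first name some coalitions. For $1\le i\le k$, fix $O_i\subseteq N_i$ with $|O_i|=r_i+1\ge2$. Let $K=M\setminus(O_1\cup\cdots\cup O_k)$, so that $|K|=Q-k$, and let $Z=O_1\times\cdots\times O_k$. Put
$$L_i=M\setminus O_i,\qquad W_z=K\cup\{z_1,\ldots,z_k\}\quad(z\in Z).$$
Each $L_i$ is losing, and each $W_z$ is tight and hence winning.

\medskip\noindent
{\bf Proposition 1.} {\it Let $k\ge2$ and $q\ge k+1$. If $k=2$, suppose also that $r_1,r_2\ge2$. Then there is a set $D\subseteq K$ with $|D|=\delta+1$ such that every $L_i^*=(L_i\setminus D)\cup\{g\}$ is winning and every $W_z^*=(W_z\setminus D)\cup\{g\}$ is losing.}

\medskip\noindent
{\bf Proof.} Since $\delta+1\le Q-k$, we can take any $D\subseteq K$ of this size. Then $W_z^*$ has $q-1$ legislators, while $L_i^*$ has $q-2+\sum_{j\ne i}r_j\ge q$. $\hfill\blacksquare$

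\medskip
We can now state the first main result.

\medskip\noindent
{\bf Theorem 1.} {\it For a generalized Legco with $k\ge2$, the dimension and the Boolean dimension are equal. Their common value is $k$ if $q\le k$, or if $k=2$ and $\min(r_1,r_2)=1$. In every other case it is $k+1$.}

\medskip\noindent
{\bf Proof.} We begin with the upper bounds. Let $H=|M|+1$. The inequality
\begin{equation}\label{row}
Hx_0+x_i+(Hn_0+q_i)\gamma\ge Hn_0+q_i
\end{equation}
holds exactly when $g\in S$, or when $x_0=n_0$ and $x_i\ge q_i$. These $k$ inequalities, together with $x\ge q$, define the game. So the dimension is at most $k+1$. This is a direct extension of the realization given by Cheung and Ng.

Suppose that $q\le k$. Let $w^i$ give weight $H$ to the members of $N_i$ and weight $1$ to all other legislators, except that $w^1$ gives weight $H^2$ to the members of $N_0$. Let the threshold $\theta_i$ be the common value of $w^i$ on the tight coalitions, and put $w^i(g)=\theta_i-q\ge0$. Every winning coalition meets all $k$ thresholds. A losing coalition without $g$ fails the first threshold if $x_0<n_0$, and fails the $i$-th if $x_0=n_0$ and $x_i<q_i$. A losing coalition with $g$ has at most $k-1$ legislators, so it misses one of the $k$ sets $N_0\cup N_1,N_2,\ldots,N_k$. In the corresponding tally its weight is $x+\theta_i-q<\theta_i$. Hence the dimension is at most $k$.

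Suppose that $k=2$ and, say, $r_2=1$. We use (\ref{row}) for $i=2$ and the inequality
$$x+x_1/H+(\delta+q_1/H)\gamma\ge Q+q_1/H.$$
When $g\in S$, the latter is equivalent to $x\ge q$. When $g\notin S$, it holds for every winning $S$, and it fails if $x_1<q_1$, because then $x\le Q$. Hence the dimension is at most $2$.

We turn to the lower bounds. Suppose that the game is formed from $m\le k$ weighted games by unions and intersections. For each of these games $h$, with tally $w^h$, put
$$A_h=\{z\in Z: h\text{ accepts }W_z\},\qquad I_h=\{i: h\text{ rejects }L_i\}.$$
By Lemma 1(b), the sets $A_h\times I_h$ cover $Z\times\{1,\ldots,k\}$. If $z\in A_h$ and $i\in I_h$, then $w^h(W_z)>w^h(L_i)$, that is,
$$w^h(z_i)>\sum_{1\le j\le k,\ j\ne i}w^h(O_j\setminus\{z_j\}).$$
If $z,z'\in A_h$ differed in two coordinates $i,j\in I_h$, this would give both $w^h(z_i)>w^h(z'_j)$ and $w^h(z'_j)>w^h(z_i)$. So any two members of $A_h$ differ in at most one coordinate of $I_h$.

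It follows that at most one coordinate of $I_h$ is nonconstant on $A_h$. Indeed, suppose that $z,z'$ differ in coordinate $i\in I_h$. A third member which differs from their common value in another coordinate of $I_h$ would differ from one of them in two such coordinates. Therefore
\begin{equation}\label{count}
|A_h\times I_h|\le |I_h|\,2^{1-|I_h|}\,|Z|\le|Z|.
\end{equation}
Since $k|Z|$ points must be covered, $m=k$. Thus the Boolean dimension is always at least $k$. Moreover, when $m=k$, the sets $A_h\times I_h$ are disjoint and equality holds throughout (\ref{count}). So each game $h$ is of one of two kinds:
\begin{enumerate}[(i)]
\item $I_h=\{i\}$ and $A_h=Z$;
\item $I_h=\{i,j\}$, $O_i=\{y,y'\}$ and $A_h=\{z:z_i=y\}$.
\end{enumerate}
By disjointness, a game of the first kind is the only one that rejects its $L_i$.

Let $h$ be of the second kind. Some other game $h'$ has $j\in I_{h'}$. The set $A_{h'}$ is disjoint from $A_h$ and has at least $|Z|/2$ elements, so $A_{h'}=\{z:z_i=y'\}$. Then $h'$ is of the second kind and $I_{h'}=\{i,j\}$. Hence the games of the second kind come in pairs, and no game outside a pair rejects its $L_i$ or $L_j$.

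It remains to obtain a contradiction under the hypotheses of Proposition 1. Call a game $h$ {\it heavy} if $w^h(g)>w^h(D)$. For each $i$, some game accepts $L_i^*$ and rejects $L_i$, and that game is heavy. So all games of the first kind are heavy, and each pair contains a heavy game.

For each pair, choose the coordinate $z_i$ in (ii) so that the member of the pair which accepts $W_z$ is heavy. Different pairs concern different coordinates, so these choices are compatible. Choose the remaining coordinates arbitrarily. Now every game that accepts $W_z$ is heavy, and hence accepts $W_z^*$ too. As $W_z^*$ is losing, this contradicts Lemma 1(b). $\hfill\blacksquare$

\medskip
The cases $k\le1$ are elementary. If $k=0$, or if $k=1$ and $n_0=0$, the game is given by $x+\delta\gamma\ge Q$. Let $k=1$ and $n_0\ge1$. The game is weighted if $q=1$, by the second construction above. It is also weighted if $r_1=1$, by the inequality $x+x_0/H+(\delta+n_0/H)\gamma\ge Q+n_0/H$. Otherwise both dimensions are $2$. To see this, take $u\in N_0$ and distinct $y,y'\in N_1$. Since $M\setminus\{u\}$ loses and $M\setminus\{y,y'\}$ wins, a single tally would need $w(u)>w(y)+w(y')$. But a coalition of $g$ and $q-1$ legislators, containing $u$ and avoiding $y,y'$, turns from losing to winning when $u$ is replaced by $y,y'$.

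The three cases $n\le2$, $n=3,4$ and $n\ge5$ of the theorem of Cheung and Ng correspond to $k=0$, to $k=2$ with $r_1=r_2=1$, and to $k=2$ with $r_1=r_2\ge2$.

\medskip
We next consider the tally dimension. For $k\ge2$ and $3\le n_1\le\cdots\le n_k$, let $\Leg(n_1,\ldots,n_k)$ be the system with $N_0=\emptyset$ and simple majorities everywhere, so that $q_i=\lfloor n_i/2\rfloor+1$ and $q=\lfloor|M|/2\rfloor+1$. If $e$ of the groups have even size, then
$$r_i=\lfloor(n_i-1)/2\rfloor,\qquad r_i+1\le q_i\le r_i+2,\qquad \delta=\lceil(k+e)/2\rceil-1.$$
In contrast to Theorem 1, the answer depends on the size of the smallest group relative to the number of groups.

\medskip\noindent
{\bf Theorem 2.} {\it Let $k\ge2$ and $3\le n_1\le\cdots\le n_k$. The tally dimension of $\Leg(n_1,\ldots,n_k)$ is $k+1$ if
$$\lfloor(n_1-1)/2\rfloor\ge\delta+k\quad\text{and}\quad(n_1,\ldots,n_k)\ne(5,5).$$
In every other case it is $k$.}

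\medskip\noindent
{\bf Proof.} By (\ref{chain}) and Theorem 1, the tally dimension is at most $k+1$.

\smallskip
{\it Step 1: at least $k$ tallies are needed.} Take a representing family of tallies. Let $y\in N_i$, and for $j\ne i$ let $R_j\subseteq N_j$ have $r_j$ members. Choose a coalition $L\subseteq M$ consisting of $q_i-1$ members of $N_i\setminus\{y\}$ and all of the other groups. It is losing, and it becomes tight when we add $y$ and remove the sets $R_j$. By Lemma 1(a), some tally $w$ of the family satisfies
\begin{equation}\label{big}
w(y)>\sum_{j\ne i}w(R_j).
\end{equation}
Now let $Y=(y_1,\ldots,y_k)\in N_1\times\cdots\times N_k$. Taking $R_j\ni y_j$, we see that each $y_i$ is strictly the heaviest member of $Y$ in some tally. These $k$ tallies are distinct.

\smallskip
{\it Step 2: the form of a representation by $k$ tallies.} In Steps 2 and 3, assume that $r_1\ge\delta+k$, that the sizes are not $(5,5)$, and that exactly $k$ tallies represent the game. For each $Y$ and $i$, there is then exactly one tally $\sigma_Y(i)$ in which $y_i$ is strictly the heaviest member of $Y$, and $\sigma_Y$ is a bijection.

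Let $Y$ and $Y'$ differ only in coordinate $l$. Since $r_l\ge2$, we can take $R_l\supseteq\{y_l,y'_l\}$ in (\ref{big}). This shows that $\sigma_Y(i)=\sigma_{Y'}(i)$ for all $i\ne l$, and hence for $i=l$ too. So $\sigma_Y$ does not depend on $Y$, and we write $w^i=\sigma_Y(i)$. Any tally that satisfies (\ref{big}) makes $y$ strictly the heaviest member of some $Y$, so it is $w^i$. Thus $w^i$ satisfies (\ref{big}) for every $y\in N_i$ and all choices of the sets $R_j$.

\smallskip
{\it Step 3: a contradiction.} We shall find a fractional set of legislators which has the same weight as $g$ in all tallies at once, and then round it in both directions.

Fix a tight coalition $W$. For each $j$, choose $p_j\in N_j\setminus W$ and distinct $a_{j,1},\ldots,a_{j,r_j}\in W\cap N_j$. Define $\phi^i_j$ on $[-1,r_j]$ by linear interpolation of the values
$$\phi^i_j(-1)=-w^i(p_j),\qquad \phi^i_j(s)=w^i(\{a_{j,1},\ldots,a_{j,s}\})\quad(s=0,1,\ldots,r_j).$$
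On the box $P=\prod_j[-1,r_j]$, put
$$\Phi^i(t)=\sum_{j=1}^k\phi^i_j(t_j)-w^i(g).$$
Each $\Phi^i$ is continuous and nondecreasing in every variable. By Step 2, $\Phi^i(t)<0$ whenever $t_i=-1$.

We argue as in the usual proof of the Poincar\'e-Miranda theorem. The map sending $t$ to the point of $P$ nearest to $t-\Phi(t)$ is continuous, so by Brouwer's theorem it has a fixed point $t$. At this point, for every $i$,
$$t_i>-1,\qquad \Phi^i(t)\le0,\qquad\text{and}\qquad \Phi^i(t)=0\ \text{ unless }t_i=r_i.$$

First round down. Form $S$ from $W\cup\{g\}$ as follows: for each $j$, remove $a_{j,1},\ldots,a_{j,\lfloor t_j\rfloor}$ if $t_j\ge0$, and add $p_j$ if $t_j<0$. Then
$$w^i(S)=w^i(W)-\Phi^i(\lfloor t_1\rfloor,\ldots,\lfloor t_k\rfloor)\ge w^i(W)$$
for all $i$, so $S$ is winning. It has $Q-\sum_j\lfloor t_j\rfloor$ legislators, and therefore
\begin{equation}\label{floor}
\sum_j\lfloor t_j\rfloor\le\delta.
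\end{equation}
If some $t_i=r_i$, the left side would be at least $r_i-(k-1)\ge\delta+1$. Hence $\Phi^i(t)=0$ for all $i$.

Now round up. Let $A=\{a_{j,s}:1\le j\le k,\ 1\le s\le\lceil t_j\rceil\}$. Since every $\lceil t_j\rceil\ge0$, we have $w^i(A)\ge w^i(g)$ for all $i$, and $|A|\le\delta+k$ by (\ref{floor}). Also $|A\cap N_1|\le r_1\le q_1-1$. So there is a losing coalition $L\supseteq A$ consisting of $q_1-1$ members of $N_1$ and all of the other groups. It dominates $(L\setminus A)\cup\{g\}$, whose number of legislators is at least
$$Q-1+\sum_{j\ge2}r_j-(\delta+k)=q+\sum_{j\ge2}r_j-(k+1).$$
If $k\ge3$, then $\sum_{j\ge2}r_j\ge(k-1)k\ge k+1$. If $k=2$, then $r_2\ge3$, because otherwise $r_1=r_2=2$ and $\delta=0$, which is the excluded case $(5,5)$. Thus $L$ dominates a winning coalition, contrary to Lemma 1(a). This proves the first assertion.

\smallskip
{\it Step 4: representations in the remaining cases.} For each proposed family of tallies, we let $S'$ dominate a winning coalition $S$ and show that $S'$ wins. The counts of $S'$ are written $x'_i$ and $x'$.

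For $\Leg(5,5)$, take the tallies $x_1+\gamma/2$ and $x_2+\gamma/2$. By integrality, $x'_i\ge x_i$. So only the case $g\in S\setminus S'$ needs checking. There $x'_i\ge x_i+1$, so $x'\ge8$, and both $x'_i$ are at least $3$.

Finally, suppose that $r_1\le s$, where $s=\delta+k-1$. Put $\varepsilon=1/(s+\frac12)$ and take
$$w^1=x_1+c\gamma,\qquad w^j=x_j+\varepsilon x_1\quad(2\le j\le k).$$
Here $c=n_1+1$, except that $c=7/2$ when $k=2$ and $n_1=6$. There are three cases.

(i) Let $g\in S$ and $g\in S'$. Then $x'_1\ge x_1$. Adding the other inequalities gives $x'-x\ge(1-(k-1)\varepsilon)(x'_1-x_1)\ge0$, since $k-1\le s$. So $S'$ wins.

(ii) Let $g\in S$ and $g\notin S'$. This is impossible when $c=n_1+1$. In the exceptional case, $\delta=1$, $\varepsilon=2/5$, $q_1=4$ and $q=q_2+3$. From $w^1$ we get $x'_1\ge x_1+4$, so $x'_1\ge q_1$ and $x_1\le2$. From $w^2$ we get
$$x'_2\ge(q_2+3-x_1)-\tfrac25(6-x_1)\ge q_2-\tfrac35.$$
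So $x'_2\ge q_2$, and $S'$ wins.

(iii) Let $g\notin S$. We may assume that $S$ is tight. With $d=q_1-x'_1$, we have $x'_j\ge q_j+\lceil\varepsilon d\rceil$ for $j\ge2$. If $d\le0$, then $\varepsilon d\ge-\varepsilon r_1>-1$, and $S'$ meets every group quota. If $d>0$, then $w^1$ forces $g\in S'$ and $d\le c$, and
$$x'\ge Q-d+(k-1)\lceil\varepsilon d\rceil.$$
For $d\le s$, this is at least $Q-s+k-1=q$. For $d>s$, we have $\lceil\varepsilon d\rceil\ge2$, so $x'\ge q+(s+k-1-d)$.

It remains to check that $d\le s+k-1$. If $k\ge3$, then $d\le q_1\le s+2$. If $k=2$ and $n_1$ is odd, then $d\le q_1\le s+1$. If $k=2$ and $n_1$ is even, then $s=2$ and $n_1\in\{4,6\}$. In that case $d\le3$, because $q_1=3$ or $c=7/2$ respectively. So $S'$ wins in every case. $\hfill\blacksquare$

\medskip
For $k$ groups of the same size $n\ge3$, Theorem 2 says that $k+1$ tallies are needed exactly when $n$ is even and $n\ge4k$, or $n$ is odd and $n\ge\max(7,2\lceil3k/2\rceil-1)$. In particular, $\Leg(n,n)$ has Boolean dimension $3$ exactly for $n\ge5$, and tally dimension $3$ exactly for $n\ge7$.

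Cheung and Ng also found that for $n\ge5$ the $C$-dimension of $\Leg(n,n)$ is $3$ for odd $n$ and $2$ for even $n$. Part (a) below shows that the underlying distinction is whether $\delta=0$. Part (b) is related to an example in Kurz et al. (2016), where $k$ chambers with two members and quota one have codimension $2^{k-1}$. Both proofs use pairwise incompatible coalitions, as in Kurz and Napel (2016).

\medskip\noindent
{\bf Theorem 3.} {\it Consider a generalized Legco with $k\ge2$.
\begin{enumerate}[(a)]
\item Its $C$-dimension is $k+1$ if its dimension is $k+1$ and $\delta=0$. Otherwise its $C$-dimension is $k$.
\item Suppose that $r_j\ge2$ and $q\ge q_j+2$ for some $j$. Then its codimension is
$$1+\frac{c_1\cdots c_k}{\max_i c_i},\qquad\text{where } c_i=\binom{n_i}{q_i}.$$
\end{enumerate}}

\noindent
{\bf Proof.} (a) Let $i\ne j$, $y\in O_i$ and $y'\in O_j$. The coalitions $(L_i\setminus\{y'\})\cup\{y\}$ and $(L_j\setminus\{y\})\cup\{y'\}$ win, and a swap turns them into $L_i$ and $L_j$. So, in a representation as an intersection of complete games, no game rejects two of the $L_i$. At least $k$ games are therefore needed, and if there are exactly $k$, each rejects some $L_i$.

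Suppose that there are exactly $k$, that the dimension is $k+1$, and that $\delta=0$. Then the set $D$ of Proposition 1 is a single player. Fix $z$ and take a game that rejects $W_z^*$. It also rejects some $L_i$. But one swap turns the winning coalitions $W_z$ and $L_i^*$ into $W_z^*$ and $L_i$, a contradiction.

Since the $C$-dimension is at most the dimension, it remains to find $k$ complete games when $\delta\ge1$. Let the $i$-th game accept $S$ if $g\in S$ and $x\ge q$, or if $x\ge Q$, $x_0=n_0$ and $x_i\ge q_i$. These games have the required intersection. In the $i$-th game, rank $g$ first, then $N_0$, then $N_i$, and then all others. Replacing a legislator in a winning coalition by $g$ leaves at least $Q-1\ge q$ legislators. Replacing one by a legislator of equal or higher rank preserves each of the two conditions. So the game is complete.

(b) Put $p=c_1\cdots c_k/\max_i c_i$, and let $c_l$ be the maximum. For each choice of $q_i$ members from every $N_i$ with $i\ne l$, take the weighted game which requires all the chosen members and $q_l$ members of $N_l$. Add the weighted game which requires $g$ and $q$ legislators. The union of these $p+1$ games is the given game.

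Conversely, take any representation as a union of weighted games. If two tight coalitions differ in two groups, a swap across those groups makes both lose. So the tight coalitions accepted by one game pairwise differ in only one group. As in the proof of Theorem 1, it is always the same group, so there are at most $c_l$ of them. Hence at least $p$ of the games accept a tight coalition.

Choose $U\subseteq M$ with $|U|=q$ and $|U\cap N_j|\ge q_j+2$. Some game accepts $U\cup\{g\}$, and we claim that it accepts no tight $W$. The deficits $d_i=\max(q_i-|U\cap N_i|,0)$, for $0\le i\le k$, add up to at least $\delta+2$. Also $W\setminus U$ has at least $d_i$ members of $N_i$. So there is a set $E\subseteq W\setminus U$ with $|E|=\delta+1$ and $|E\cap N_i|\le d_i$ for all $i$, and one of these inequalities is strict. Then $U\cup E$ and $(W\setminus E)\cup\{g\}$ both lose. Their total weight equals that of $U\cup\{g\}$ and $W$, which proves the claim. Thus $p+1$ games are needed. $\hfill\blacksquare$

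\section{Power Indices}

We now return to the original model, with two groups of $n$ members and simple majorities. The Shapley-Shubik index $\SSI(j)$ is the probability that, when the players join in a uniformly random order, $j$ turns a losing coalition into a winning one (Shapley and Shubik (1954)). All legislators have the same index, which we denote by $\SSI(1)$.

Cheung and Ng conjectured that $\SSI(g)\sim\lambda n^{-1/2}$ for some $\lambda>0$, and that $\SSI(g)/\SSI(1)=O(\sqrt n)$. They also observed, without an explanation, a gap between the values of this ratio for even and odd $n$. The next theorem proves both conjectures and shows that the gap tends to $1$.

\medskip\noindent
{\bf Theorem 4.} {\it In this model, let $a=\lfloor n/2\rfloor+1$ and $b=n+1-a$. Then
$$\SSI(g)=\frac{a}{n+1}-\frac{n+1}{2n+1}+\frac{ab}{(n+1)^2}\binom{2a}{a}\binom{2b}{b}\binom{2n+2}{n+1}^{-1}.$$
As $n\to\infty$,
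\begin{align*}
\SSI(g)&=\frac1{2\sqrt{\pi n}}+\frac{(-1)^n}{4n}+O(n^{-3/2}),\\
\frac{\SSI(g)}{\SSI(1)}&=\sqrt{\frac n\pi}+\frac1{2\pi}+\frac{(-1)^n}{2}+O(n^{-1/2}).
\end{align*}}

\noindent
{\bf Proof.} Give the players independent uniform arrival times in $[0,1]$, as in the integral formula of Owen (1972). Let $X$ and $Y$ be the times of the $a$-th arrival in the two groups. Let $V$ be the time of the $(n+1)$-th arrival among all legislators. Then $V\le\max(X,Y)$, and $g$ is pivotal exactly when it arrives between these two times. Hence
$$\SSI(g)={\rm E}\max(X,Y)-{\rm E}V={\rm E}\max(X,Y)-\frac{n+1}{2n+1}.$$
The variables $X$ and $Y$ are independent, with beta density $f(t)=t^{a-1}(1-t)^{b-1}/B(a,b)$ and mean $\mu=a/(n+1)$. Let $G$ be their distribution function. Since $(t(1-t)f(t))'=-(n+1)(t-\mu)f(t)$, integration by parts gives the classical identity
\begin{align*}
{\rm E}\max(X,Y)-\mu&=2\int_0^1(t-\mu)f(t)G(t)\,dt\\
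&=\frac2{n+1}\int_0^1t(1-t)f(t)^2\,dt=\frac{2B(2a,2b)}{(n+1)B(a,b)^2}.
\end{align*}
The exact formula follows from $\Gamma(2m)/\Gamma(m)^2=\frac m2\binom{2m}m$, applied to $m=a$, $b$ and $n+1$.

By Stirling's formula, $\binom{2m}m=4^m(\pi m)^{-1/2}(1+O(1/m))$. Since $a,b=n/2+O(1)$, the last term of the exact formula is $1/(2\sqrt{\pi n})+O(n^{-3/2})$. The first two terms add up to
$$\frac{1+(-1)^n}{4(n+1)}-\frac1{4n+2}=\frac{(-1)^n}{4n}+O(n^{-2}).$$
This gives the first expansion. The indices add up to $1$, so
$$\frac{\SSI(g)}{\SSI(1)}=\frac{2n\,\SSI(g)}{1-\SSI(g)}=2n\,\SSI(g)+2n\,\SSI(g)^2+O(n^{-1/2}),$$
which gives the second. $\hfill\blacksquare$

\section{Conclusion}

The Council of 2014 was $\Leg(35,35)$, and the present one is $\Leg(40,50)$. Theorems 1, 2 and 3 give the following values.

\begin{center}
\begin{tabular}{l|rr}
 & $\Leg(35,35)$ & $\Leg(40,50)$\\ \hline
Dimension & $3$ & $3$\\
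Boolean dimension & $3$ & $3$\\
Tally dimension & $3$ & $3$\\
$C$-dimension & $3$ & $2$\\
Codimension & $4{,}537{,}567{,}651$ & $131{,}282{,}408{,}401$
\end{tabular}
\end{center}

So Legco is still three-dimensional after the changes of 2021, and no monotone rule based on two nonnegative weighted counts can reproduce its decisions. The last row gives real games of large codimension, which Kurz et al. (2016) asked for. If the $20$ geographical, $30$ functional and $40$ Election Committee members voted as three separate groups, the dimension, Boolean dimension and tally dimension would all be $4$.

Two questions remain open here. We have determined the tally dimension only for simple majorities, and not for arbitrary quotas. Also, our lower bounds concern nonnegative weights and monotone combinations, and we do not know how much can be saved when negations or negative weights are allowed.

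\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Bhattacherjee S., Chakravarty S.R. and Sarkar P., A general model for multi-parameter weighted voting games. MPRA Paper 115407; 2022.

Cheung W.-S. and Ng T.-W., A three-dimensional voting system in Hong Kong. arXiv:1401.4795; 2014.

Faliszewski P., Elkind E. and Wooldridge M., Boolean combinations of weighted voting games. Proceedings of AAMAS; 2009.

Freixas J., The dimension for the European Union Council under the Nice rules. European Journal of Operational Research 2004; 156; 415--419.

Freixas J. and Marciniak D., A minimum dimensional class of simple games. TOP 2009; 17; 407--414.

Freixas J. and Puente M.A., Dimension of complete simple games with minimum. European Journal of Operational Research 2008; 188; 555--568.

Kober S. and Weltge S., Improved lower bound on the dimension of the EU council's voting rules. Optimization Letters 2021; arXiv:2003.11366.

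Kurz S., Molinero X., Olsen M. and Serna M., Dimension and codimension of simple games. arXiv:1602.04328; 2016.

Kurz S. and Napel S., Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. Optimization Letters 2016; arXiv:1503.02859.

Kurz S. and Samaniego D., Simple games with minimum. arXiv:2501.18966; 2025.

Ley E., Merkert M. and Strautz H., Determining the dimension of the EU Council voting rule. arXiv:2611.37353; 2026.

Owen G., Multilinear extensions of games. Management Science 1972; 18; 64--79.

Shapley L.S. and Shubik M., A method for evaluating the distribution of power in a committee system. American Political Science Review 1954; 48; 787--792.

Taylor A.D. and Zwicker W.S., Simple Games: Desirability Relations, Trading, Pseudoweightings. Princeton University Press; 1999.

\endgroup
\end{document}
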